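\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\kal}{^{[kal]}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hspace{\fill}$\Diamond$}

\title{On the Convergence of a Distributed One-Step Predictor to the Kalman Filter: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coordinated distributed one-step state predictor (CDOSSP) selects, at each instant, the block diagonal gain that minimizes the next prediction error variance of a networked linear system. For a time invariant system with a block diagonal steady state Kalman gain, Zhou showed that the CDOSSP attains the Kalman accuracy when started from the steady state Kalman covariance, and asked whether this initialization can be relaxed. A sharp worst case answer is given in terms of the largest ratio $\kappa$ of that covariance to the covariance of the noise entering the Kalman error in one step. The plant is assumed stabilizable and detectable, and both this noise and the measurement noise nondegenerate. If $\kappa\leq 4$, the CDOSSP converges to the Kalman filter from every initial covariance, whatever the size and topology of the network. For every $\bar\kappa>4$, stable, controllable and observable networks with $n$ states, a diagonal Kalman gain and $\kappa<\bar\kappa$ are constructed, in which a relative initialization error $O(n^{-1/2})$ causes exponential divergence. The order $n^{-1/2}$ is optimal, and the divergence rate can be arbitrarily close to its upper bound $\bar\kappa/4$. The same constant $4$ determines when the CDOSSP is guaranteed to be competitive with a fixed block diagonal gain.
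\end{abstract}

\begin{IEEEkeywords}
distributed estimation, filter divergence, Kalman filter, networked system, Riccati recursion.
\end{IEEEkeywords}

\section{Introduction}

A recursive estimator is useful only if its long run behavior does not depend delicately on how it is started. For the lumped Kalman filter this is guaranteed by stabilizability and detectability of the plant \cite{am79}. In a networked system, however, each subsystem is often required to correct its prediction with its own measurements only, so that the update gain is block diagonal. A natural design minimizes the next error variance under this constraint. This is the coordinated distributed one-step state predictor (CDOSSP) of \cite{zhou13}. The same principle, in filtering form and with general sparsity patterns, underlies the one-step method of \cite{vbos18}. The constrained covariance recursion is no longer a Riccati recursion, and the classical convergence theory does not apply to it.

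Several studies identify networks for which decentralization costs nothing in the steady state. In \cite{zhou15}, subsystem based tests for controllability and observability are derived and applied to the CDOSSP. It is proved there that the CDOSSP can have the steady state accuracy of the Kalman filter if and only if the steady state Kalman gain is block diagonal. In \cite{mcj26}, parameters giving a decentralized optimal gain are described for several classes of the dual regulator problem. In \cite{mzf17}, a different distributed filter is shown to approach the lumped one from correlated initial states, for subsystems that interact only through measured outputs.

These results leave open whether the CDOSSP actually reaches the accuracy of which it is capable. The analysis of \cite{mzf17} uses the fact that the error dynamics there is decoupled, and \cite{mcj26} concerns the algebraic Riccati equation. In \cite{zhou15}, the CDOSSP is initialized with the steady state Kalman covariance itself, a matrix that is hard to obtain for a large network. Extension to other initializations is posed as a question at the end of Section IV of that paper. We know of no later answer.

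In this paper, we determine how far that result can be extended. Let $P$ be the steady state Kalman covariance, and $W$ the covariance of the noise that enters the Kalman error in one step. Assume that $W$ is positive definite, and let $\kappa$ be the smallest number with $P\preceq\kappa W$. Among networks with a block diagonal Kalman gain, the initialization requirement can be dropped completely when $\kappa\leq 4$. Under any larger bound on $\kappa$, the relative initialization error that is safe for all networks with $n$ states has the exact order $n^{-1/2}$. The networks that attain this order are stable, controllable and observable, yet their CDOSSP diverges exponentially, even when the initial state is known exactly. The constant $4$ remains sharp for two subsystems that measure only their own states. It is also the threshold for a performance guarantee that does not require a block diagonal Kalman gain.

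Section II describes the system and recalls two known results. Section III contains the convergence guarantees, and Section IV the constructions showing their sharpness. Section V concludes the paper. Proofs are collected in an appendix.

The notation is as follows. $\diag\{\cdot\}$ and $\col\{\cdot\}$ denote block diagonal and stacked matrices, $\tr$ the trace, and $\E$ the expectation. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean, spectral and Frobenius norms. $X\preceq Y$ means that $Y-X$ is positive semidefinite. A square matrix is stable if its spectral radius is less than one.

\section{System Description and Some Preliminaries}

We use the time invariant model of \cite[Section IV]{zhou15}. It consists of $N$ subsystems
\begin{equation}
\begin{aligned}
x(t+1,i)&=A_{\bf TT}(i)x(t,i)+A_{\bf TS}(i)v(t,i)+B_{\bf T}(i)d(t,i)\\
z(t,i)&=A_{\bf ST}(i)x(t,i)+A_{\bf SS}(i)v(t,i)\\
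y(t,i)&=C_{\bf T}(i)x(t,i)+C_{\bf S}(i)v(t,i)+D_{\bf w}(i)w(t,i)
\end{aligned}
\label{eq:sub}
\end{equation}
with a well-posed interconnection $v(t)=\Phi z(t)$. Elimination of $v$ and $z$ gives
\begin{equation}
x(t+1)=Ax(t)+Bd(t),\qquad y(t)=Cx(t)+Dw(t)
\label{eq:plant}
\end{equation}
in which $x(t)\in\mathbb{R}^n$, and $Q=BB^T$ and $R=DD^T$ are block diagonal. Every pair $(A,C)$ arises in this way: take $A_{\bf SS}(i)=0$ and $z(t,i)=x(t,i)$, and let $v(t,i)$ list the states of the other subsystems. A network can therefore be specified by (\ref{eq:plant}) and a partition of its states and outputs. The $i$-th block rows of $A$ and $C$ are denoted by $A_i$ and $C_i$, and the $i$-th diagonal block of $R$ by $R_i$. The sensors are called {\it local} if $C$ is block diagonal.

The following assumption is in force throughout.

\head{Assumption 1.} The processes $d$ and $w$ are standard Gaussian white noises, $x(0)$ is Gaussian with mean zero and covariance $P(0)\succeq0$, and these three are independent. Moreover, $R\succ0$, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.

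\medskip
The CDOSSP \cite{zhou13,zhou15} is the predictor
\[
\hat x(t+1)=A\hat x(t)+K(t)r(t),\qquad r(t)=y(t)-C\hat x(t),\qquad \hat x(0)=0
\]
with $K(t)=\diag\{K_i(t)|_{i=1}^N\}$ and
\begin{align}
K_i(t)&=A_iP(t)C_i^T\left[R_i+C_iP(t)C_i^T\right]^{-1}\label{eq:gain}\\
P(t+1)&=[A-K(t)C]P(t)[A-K(t)C]^T+K(t)RK^T(t)+Q\label{eq:cov}
\end{align}
Here $P(t)$ is the true covariance of the error $\tilde x(t)=x(t)-\hat x(t)$, so no modeling error is involved in what follows. Equation (\ref{eq:gain}) says that $K_i(t)r(t,i)$ is the orthogonal projection of $A_i\tilde x(t)$ on the local residual $r(t,i)$. Equivalently,
\begin{equation}
\E\{\tilde x(t+1,i)\,r^T(t,i)\}=0,\qquad i=1,\ldots,N
\label{eq:orth}
\end{equation}

Let $\hat x\kal(t)$, $P\kal(t)$ and $K\kal(t)$ be the one-step prediction, error covariance and gain of the lumped Kalman filter started from the same $P(0)$. The next lemma is classical \cite[Chapter 4]{am79}.

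\head{Lemma 1.} For every $P(0)\succeq0$, $P\kal(t)$ converges geometrically to the unique stabilizing solution $P$ of the algebraic Riccati equation. The gain converges geometrically to $K\kal=APC^TS^{-1}$, where $S=R+CPC^T$. For every matrix $K$ of the same size,
\begin{equation}
(A-KC)P(A-KC)^T+KRK^T+Q=P+(K-K\kal)S(K-K\kal)^T
\label{eq:square}
\end{equation}

The result to be extended is Theorem 4 of \cite{zhou15}, which reads as follows in this notation.

\head{Lemma 2.} Assume that $P\succ0$. Then $P(t)\to P$ for some $P(0)$ if and only if $K\kal$ is block diagonal. In that case $P(0)=P$ gives $P(t)\equiv P$.

\medskip
Call a constant gain $K$ {\it admissible} if it is block diagonal, $F_K=A-KC$ is stable, and $W_K=Q+KRK^T$ is positive definite. The matrix $W_K$ is then block diagonal. The steady state error covariance $P_K$ of this gain and its {\it index} $\kappa(K)\geq1$ are defined by
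\begin{equation}
P_K=F_KP_KF_K^T+W_K,\qquad \kappa(K)=\min\{\kappa\;|\;P_K\preceq\kappa W_K\}
\label{eq:index}
\end{equation}
A network is called {\it matched} if $K\kal$ is admissible, and its index is then $\kappa(K\kal)$. In this case $P_{K\kal}=P\succ0$. When $Q\succ0$, being matched is exactly the condition of Lemma 2.

The index measures how much noise accumulates in the error, relative to the amount entering in one step. For a matched network of index $\kappa$, (\ref{eq:index}) gives
\[
\|P^{-1/2}(A-K\kal C)P^{1/2}\|^2=1-1/\kappa
\]
Thus $1-1/\kappa$ is the contraction coefficient of the Riccati map at $P$ in the Riemannian metric of \cite{bougerol93}. It is a property of the lumped filter alone.

Block diagonal changes of state and output coordinates commute with (\ref{eq:gain}) and (\ref{eq:cov}) and preserve the index. In particular, $W_K=I$ can be assumed for any one admissible gain.

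\section{Conditions on the Convergence of the CDOSSP}

The CDOSSP optimizes every block diagonal weighting of its next error, but the natural Lyapunov weight $P_K^{-1}$ is in general not block diagonal. The following lemma connects the two. It adds the identity (\ref{eq:orth}) to the Lyapunov function with the multiplier $W_K^{-1}$ and completes a square, in the manner of the circle criterion \cite{zames66}. All proofs are given in the appendix.

\head{Lemma 3.} Let $K$ be admissible, with $W_K=I$ and index $\kappa$. Let $\nu(t)=y(t)-C\hat x\kal(t)$ be the Kalman innovation, and put
\[
V(t)=\tr\{P_K^{-1}[P(t)-P\kal(t)]\},\quad
\psi(t)=[K\kal(t)-K]\nu(t),\quad
\chi(t)=\E\{\psi^T(t)P_K^{-1}\psi(t)\}
\]
Then $V(t)\geq0$, and
\begin{equation}
V(t+1)+\frac1\kappa\,\E\left|F_K^T[K\kal(t)-K(t)]\nu(t)\right|^2\leq\frac\kappa4\,V(t)+\kappa\sqrt{V(t+1)\chi(t)}
\label{eq:key}
\end{equation}

This inequality has three consequences, none of which depends on the number, dimensions or connections of the subsystems.

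\head{Theorem 1.} Let $K$ be an admissible gain of index $\kappa$, and let $P(0)\succeq0$ be arbitrary.
\begin{enumerate}
\item If $K=K\kal$ and $\kappa\leq4$, then $P(t)\to P$.
\item If $\kappa<4$, then $P(t)$ is bounded, and
\begin{equation}
\limsup_{t\to\infty}\,\tr\{P_K^{-1}[P(t)-P]\}\leq\left(\frac{4\kappa}{4-\kappa}\right)^2\tr\{P_K^{-1}[P_K-P]\}
\label{eq:ratio}
\end{equation}
\item If $\kappa\geq4$, then $\limsup_{t\to\infty}[\tr\,P(t)]^{1/t}\leq\kappa/4$.
\end{enumerate}

\medskip
The first statement removes the initialization from Lemma 2. The second does not require a matched network. It bounds the excess error of the CDOSSP over the Kalman filter by a multiple of the excess error of any admissible gain of index below $4$. The predictor need not know this gain.

When $Q\succ0$, the inequality $\kappa(K\kal)\leq4$ for a matched network can be certified without solving a Riccati equation. It suffices that
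\[
A^TQ^{-1}A\preceq\tfrac34Q^{-1}+3C^TR^{-1}C
\]
Indeed, by a Schur complement this is $A[(4Q)^{-1}+C^TR^{-1}C]^{-1}A^T+Q\preceq4Q$. Monotonicity of the Riccati map and Lemma 1 then give $P\preceq4Q\preceq4W_{K\kal}$.

For an arbitrary index, convergence still holds near $P$.

\head{Theorem 2.} Consider a matched network of index $\kappa$, and put $X(t)=P^{-1/2}[P(t)-P]P^{-1/2}$. Then $P(t)\to P$ geometrically in each of the following cases.
\begin{enumerate}
\item $\|X(0)\|_F<1/(4\kappa^2)$.
\item The sensors are local and $\|X(0)\|<1/(4\kappa^3)$.
\end{enumerate}

\medskip
For $P(0)=(1+\varepsilon)P$, the first condition is $|\varepsilon|<1/(4\kappa^2\sqrt n)$. The next section shows that this dependence on $n$ is unavoidable as soon as the index may exceed $4$.

\section{Networks on Which the CDOSSP Diverges}

\subsection{The origin of the threshold}

For $a>1/\sqrt2$, define
\begin{equation}
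f=\frac1{2a},\qquad b=a-f>0
\label{eq:fb}
\end{equation}
Consider first two scalar subsystems with $Q=I_2$ and $A=gh^T$, where
\[
g=\col\{\sqrt{2ab},\;\sqrt2\,a\},\qquad h=\col\{-\sqrt{b/(2a)},\;1/\sqrt2\}
\]
Here $h_1g_1=-b$ and $h_2g_2=a$. The plant has the stable pole $a-b=f$ because its two feedback paths partly cancel. Since $|h|^2=1-f^2$, the gain $K=0$ has $P_K=I+gg^T$, $h^TP_Kh=1$, and index $\kappa=4a^2$.

Let the first subsystem measure $\xi=h^Tx$ with noise variance $1/2$, and let $C_2=0$. In reducing its own error, the first subsystem destroys the cancellation. If $\hat\xi$ is the projection of $\tilde\xi=h^T\tilde x$ on its residual, then
\[
\tilde\xi(t+1)=a\hat\xi(t)+f[\tilde\xi(t)-\hat\xi(t)]+h^Td(t)
\]
The three terms are orthogonal, and $\E(\tilde\xi-\hat\xi)^2\leq1/2$. For $a\leq1$, the variance $\sigma(t)$ of $\tilde\xi(t)$ therefore satisfies $\sigma(t+1)\geq a^2\sigma(t)+1/4$. It is unbounded when $\kappa=4$, and $\liminf\sigma(t)\geq1/(4-\kappa)$ when $\kappa<4$. In (\ref{eq:ratio}), the trace on the left is at least $\sigma(t)-2$ and the trace on the right is at most $2$. Hence Statement 2) of Theorem 1 fails at $\kappa=4$, and any valid factor in (\ref{eq:ratio}) must blow up as $\kappa\uparrow4$.

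This example does not address Lemma 2, because the gain $K=0$ is not its Kalman gain. A matched version needs a sensor that is useless to the Kalman filter in the steady state, but reveals $\tilde\xi$ once the error is large. We obtain one by measuring a weak and delayed copy of $\xi$, stored in a third state. The next lemma shows that this changes the index arbitrarily little.

\head{Lemma 4.} Let $a>1$ and $\bar\kappa>4a^2$. There is a $\delta>0$ such that, for each $\eta\in\{0,\delta\}$, some vectors $g,h\in\mathbb{R}^3$ satisfy
\begin{equation}
\begin{gathered}
h^Tg=f,\qquad h_1g_1=-b,\qquad g_3=\delta,\qquad h_3=-f\delta\\
|h|^2+f^2+\tfrac52\eta^2=1,\qquad 1+|g|^2<\bar\kappa
\end{gathered}
\label{eq:gh}
\end{equation}

In the networks below, the CDOSSP reduces exactly to the following recursion.

\head{Lemma 5.} Let $a>1$ and $\rho>0$. There is a number $\sigma_0$, depending only on $a$ and $\rho$, with the following property. Let $\omega\geq0$, and assume that for $t\geq t_0$ the sequences $\sigma(t)\geq\tau(t)\geq0$ satisfy
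\begin{equation}
\sigma(t+1)=f^2\sigma(t)+(a^2-f^2)\tau(t)+\omega,\qquad
\tau(t+1)=\frac{[f\sigma(t)+b\tau(t)-f]^2}{\sigma(t)+\rho}
\label{eq:rec}
\end{equation}
If $\sigma(t_0)>\sigma_0$, then $\sigma(t+1)/\sigma(t)\to a^2$.

\subsection{Divergence under a small perturbation}

It remains to make $\sigma$ large from an initial covariance close to $P$. This is done by many subsystems that make the same small error in their gains, and thereby inject one common signal coherently.

Take $g$ and $h$ from Lemma 4 with $\eta=\delta$, and let $M\geq1$. The network has $N=4M+4$ subsystems, each with one state and one output, and $Q=R=I$. Its states are a core $x_1,x_2,x_3$, a common source $x_0$, and $M$ cells $\alpha_j,\beta_j,\gamma_j,\zeta_j$. Each subsystem and its noises are named after its state. With
\[
\xi=h_1x_1+h_2x_2+h_3x_3+\frac{\delta}{\sqrt M}\sum_{j=1}^M\zeta_j
\]
the dynamics is
\begin{equation}
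\begin{aligned}
x_i(t+1)&=g_i\xi(t)+d_{x_i}(t),\quad i=1,2,3, & x_0(t+1)&=d_{x_0}(t)\\
\beta_j(t+1)&=\alpha_j(t)+d_{\beta_j}(t), & \alpha_j(t+1)&=d_{\alpha_j}(t)\\
\zeta_j(t+1)&=\tfrac12\beta_j(t)-\gamma_j(t)+d_{\zeta_j}(t),\qquad & \gamma_j(t+1)&=d_{\gamma_j}(t)
\end{aligned}
\label{eq:net}
\end{equation}
The subsystems $x_1$ and $\zeta_j$ have the outputs
\begin{equation}
y_{x_1}=x_3+w_{x_1},\qquad y_{\zeta_j}=\beta_j+\gamma_j+x_0+w_{\zeta_j}
\label{eq:out}
\end{equation}
The subsystems $x_2$, $x_3$ and $\beta_j$ have $C_i=0$. The remaining ones have $A_i=0$, so their gains (\ref{eq:gain}) vanish whatever they measure. Their outputs are chosen in the appendix to make the network observable.

\head{Theorem 3.} Let $\bar\kappa>4$ and $1<\mu<\bar\kappa/4$. There are constants $c$ and $N_0$ such that the following holds for every $N\geq N_0$ divisible by $4$, with $\varepsilon=c/\sqrt N<1$. There is a stable, controllable and observable network of $N$ subsystems, each with one state and one output, which has $Q=R=I$ and these properties.
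\begin{enumerate}
\item It is matched, with $K\kal=0$ and index less than $\bar\kappa$.
\item If $P(0)\succeq(1+\varepsilon)P$ or $0\preceq P(0)\preceq(1-\varepsilon)P$, then
\begin{equation}
\lim_{t\to\infty}[\tr\,P(t)]^{1/t}=\mu
\label{eq:div}
\end{equation}
\item Raising some diagonal entries of $Q$ from $1$ to $1+\varepsilon$ gives a network for which (\ref{eq:div}) holds from every $P(0)\succeq0$. In this second network, the gain $K=0$ still has index less than $\bar\kappa$, and satisfies $(1-c^2/N)P_K\preceq P\preceq P_K$.
\end{enumerate}

\medskip
In the first network, ignoring all measurements is optimal in the steady state. Optimizing the gains at each step instead leads to exponential divergence, for instance from $P(0)=0$ and from every large multiple of the identity. By Theorem 1, no rate above $\bar\kappa/4$ is possible. Statement 3) shows that the other hypothesis of Lemma 2 is fragile too: a diagonal gain within a factor $1+O(1/N)$ of the Kalman accuracy does not guarantee even one bounded trajectory.

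The poles of the steady state Kalman filter in the first network are $0$ and $1/(2\sqrt\mu)$. They are arbitrarily small when $\mu$ and $\bar\kappa$ are large. Hence no positive bound on the pole radius can replace the bound on the index.

The divergence itself requires neither many subsystems nor shared sensing.

\head{Theorem 4.} Let $\bar\kappa>4$ and $1<\mu<\bar\kappa/4$. There is a stable matched network of index less than $\bar\kappa$, with $Q=I$, $R=I$ and two subsystems, each having three states and one local sensor, such that (\ref{eq:div}) holds from $P(0)=\lambda P$ for all sufficiently large $\lambda$.

\medskip
This smaller network is controllable and detectable, but not observable.

To summarize, let $\varepsilon^*(n,\bar\kappa)$ be the supremum of the numbers $\varepsilon\geq0$ with the following property. For every matched network with at most $n$ states and index at most $\bar\kappa$, we have $P(t)\to P$ whenever $P(0)\succeq0$ and $(1-\varepsilon)P\preceq P(0)\preceq(1+\varepsilon)P$. Define $\varepsilon^*_{loc}(n,\bar\kappa)$ in the same way for networks with local sensors. Since $\|X\|_F\leq\sqrt n\,\|X\|$, Theorems 1--4 give the following answer to the question of \cite{zhou15}.

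\head{Corollary 1.} If $1\leq\bar\kappa\leq4$, then $\varepsilon^*(n,\bar\kappa)=\varepsilon^*_{loc}(n,\bar\kappa)=\infty$ for all $n$. For each fixed $\bar\kappa>4$,
\[
\varepsilon^*(n,\bar\kappa)=\Theta(n^{-1/2}),\qquad \varepsilon^*_{loc}(n,\bar\kappa)=\Theta(1)\qquad\text{as } n\to\infty
\]

\section{Concluding Remarks}

A block diagonal Kalman gain makes the Kalman covariance an equilibrium of the CDOSSP. In a matched network, this equilibrium always attracts nearby covariances, and it attracts all of them when the index is at most $4$. Beyond this value, stability, controllability and observability of the plant do not prevent exponential divergence, and the initialization in Lemma 2 can in the worst case be relaxed only by a relative amount of order $n^{-1/2}$. These are worst case statements, and an individual network of larger index may well converge globally.

Two quantitative issues remain. The best factor in (\ref{eq:ratio}) grows at least like $(4-\kappa)^{-1}$ and at most like $(4-\kappa)^{-2}$, and its exact order is not determined here. Neither is the dependence on $\bar\kappa$ of the constants in Corollary 1.

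\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proof of the Technical Results}

Where the time argument is omitted it equals $t$, and a superscript $+$ denotes the value at $t+1$. The symbols $P$, $K$ and $K\kal$ without an argument always denote constant matrices.

\head{Proof of Lemma 3:} Write $F=F_K$, $L=K(t)-K$ and $e=\hat x\kal-\hat x$. The vector $e$ is a linear function of $y(0),\ldots,y(t-1)$. It is therefore orthogonal to the Kalman error $x-\hat x\kal$ and to $\nu$. It follows that $\E\{ee^T\}=P(t)-P\kal(t)$ and $V=\E\{e^TP_K^{-1}e\}\geq0$. Since $r=\nu+Ce$,
\begin{equation}
e^+=[A-K(t)C]e+[K\kal(t)-K(t)]\nu=Fe+\psi-Lr
\label{a:e}
\end{equation}

The Kalman error at time $t+1$ is orthogonal to $r$, which is a linear function of $y(0),\ldots,y(t)$. By (\ref{eq:orth}), the $i$-th block of $e^+$ is then orthogonal to the $i$-th block of $r$. As $L$ is block diagonal,
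\begin{equation}
\E\{(e^+)^TLr\}=0,\qquad \E|e^+|^2=\E\{(e^+)^T(Fe+\psi)\}
\label{a:orth}
\end{equation}

The eigenvalues $p$ of $P_K$ lie in $[1,\kappa]$, where $1/p\leq1-(p-1)/\kappa$. Together with $P_K-I=FP_KF^T$, this gives
\[
P_K^{-1}\preceq I-\kappa^{-1}FP_KF^T
\]
Put $u=F^Te^+$. The last inequality and (\ref{a:orth}) yield
\begin{align*}
V^+&\leq\E\{u^Te-\kappa^{-1}u^TP_Ku\}+\E\{(e^+)^T\psi\}\\
&=\frac\kappa4V-\frac1\kappa\,\E\left|P_K^{1/2}\left(u-\frac\kappa2P_K^{-1}e\right)\right|^2+\E\{(e^+)^T\psi\}
\end{align*}

By (\ref{a:e}), $u-\frac\kappa2P_K^{-1}e$ is the sum of a linear function of $e$ and the orthogonal term $F^T[K\kal(t)-K(t)]\nu$. Since $P_K\succeq I$, the expected square above is at least the second moment of that term. Finally, $I\preceq\kappa P_K^{-1}$ and the Cauchy--Schwarz inequality give $\E\{(e^+)^T\psi\}\leq\kappa\sqrt{V^+\chi}$. These bounds prove (\ref{eq:key}). \done

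\head{Proof of Theorem 1:} Take $W_K=I$ and keep the preceding notation. A fixed change of coordinates affects none of the three conclusions. Solving (\ref{eq:key}) for $\sqrt{V^+}$ gives
\begin{equation}
\sqrt{V(t+1)}\leq\frac{\sqrt\kappa}{2}\sqrt{V(t)}+\kappa\sqrt{\chi(t)}
\label{a:sqrt}
\end{equation}
By Lemma 1, $P\kal(t)\to P$ and $\chi(t)\to\chi_\infty=\tr\{P_K^{-1}G\}$, where $G=(K-K\kal)S(K-K\kal)^T$. In particular $\chi(t)$ is bounded, and Statement 3) follows from (\ref{a:sqrt}).

If $\kappa<4$, (\ref{a:sqrt}) shows that $V_\infty=\limsup V(t)$ is finite. By (\ref{eq:key}), $(1-\kappa/4)V_\infty\leq\kappa\sqrt{V_\infty\chi_\infty}$, and so
\[
V_\infty\leq\left(\frac{4\kappa}{4-\kappa}\right)^2\chi_\infty
\]
Subtracting (\ref{eq:square}) from (\ref{eq:index}) gives $P_K-P=F(P_K-P)F^T+G$. As $F$ is stable, $P_K-P\succeq G$. This proves Statement 2).

Now let $K=K\kal$ and $\kappa\leq4$. By Lemma 1, $\sum_t\sqrt{\chi(t)}<\infty$, so $V(t)$ is bounded by (\ref{a:sqrt}). Hence $e$ and $r$ have bounded second moments. Summing (\ref{eq:key}) over $t$ shows that
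\[
\sum_t\E\left|F^T[K\kal(t)-K(t)]\nu(t)\right|^2<\infty
\]
The covariance of $\nu(t)$ is at least $R\succ0$, and $K\kal(t)\to K$. Therefore $F^TL(t)\to0$. From (\ref{a:e}) and (\ref{a:orth}),
\[
\E|Lr|^2=\E\{e^TF^TLr\}+\E\{\psi^TLr\}\leq o(1)+o(1)\sqrt{\E|Lr|^2}
\]
so $\E|Lr|^2\to0$. Thus $e^+=Fe+(\psi-Lr)$ is a stable linear recursion whose input tends to zero in mean square. It follows that $\E|e|^2\to0$, and hence $P(t)\to P$. \done

\head{Proof of Theorem 2:} Write $K=K\kal=\diag\{K_i|_{i=1}^N\}$, $F=A-KC$, $\Delta=P(t)-P$ and $L=K(t)-K$. Choose block diagonal coordinates in which $W_K=I$ and every diagonal block of $S$ is an identity matrix. This leaves the eigenvalues of $X(t)$ unchanged. In these coordinates,
\[
P\succeq I,\qquad \|C_iP^{1/2}\|\leq1,\qquad \|FP^{1/2}\|^2=\kappa-1,\qquad \|P^{-1/2}FP^{1/2}\|^2=1-1/\kappa
\]
The diagonal blocks of $KS=APC^T$ give $A_iPC_i^T=K_i$. Let $F_i$ be the $i$-th block row of $F$. Equations (\ref{eq:gain}), (\ref{eq:cov}) and (\ref{eq:square}) then become
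\begin{equation}
L_i=F_i\Delta C_i^T(I+C_i\Delta C_i^T)^{-1},\qquad \Delta^+=(F-LC)\Delta(F-LC)^T+LSL^T
\label{a:delta}
\end{equation}

In case 1), let $\|\cdot\|_\circ$ be the Frobenius norm and $\vartheta=\kappa$. In case 2), let it be the spectral norm and $\vartheta=\kappa^2$. Suppose that $\phi=\|X\|_\circ<1/(4\kappa\vartheta)$. By (\ref{a:delta}), $\|L_i\|_\circ\leq\|F_iP^{1/2}X\|_\circ/(1-\phi)$. Sum the squares over $i$ in case 1), and take the maximum in case 2). Since $(1-\phi)^2\geq1-1/\kappa$, we obtain
\[
\|L\|_\circ\leq\frac{\sqrt{\kappa-1}\,\phi}{1-\phi}\leq\sqrt\kappa\,\phi
\]

In case 1), $\|LSL^T\|_F\leq\tr\{LSL^T\}=\|L\|_F^2$. In case 2), $R+CC^T$ is block diagonal with blocks at most $I$, so $S\preceq\kappa(R+CC^T)\preceq\kappa I$. In both cases $\|LSL^T\|_\circ\leq\vartheta\phi^2$. As $CPC^T\preceq S$, also $\|LCP^{1/2}\|\leq\sqrt\vartheta\,\phi$. Equation (\ref{a:delta}) now gives
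\[
\phi^+\leq\left(\sqrt{1-1/\kappa}+\sqrt\vartheta\,\phi\right)^2\phi+\vartheta\phi^2\leq\left(1-\frac1\kappa+4\vartheta\phi\right)\phi
\]
The last bracket is less than one at $t=0$. By induction, $\phi(t)$ decreases geometrically. \done

\head{Proof of Lemma 4:} For small $\delta>0$, put
\[
a'=a+f\delta^2,\qquad s=\frac{a'+b}{1-f^2-f^2\delta^2-\frac52\eta^2}>0
\]
and
\[
g=\col\{\sqrt{bs},\;\sqrt{a's},\;\delta\},\qquad h=\col\{-\sqrt{b/s},\;\sqrt{a'/s},\;-f\delta\}
\]
Then $h^Tg=-b+a'-f\delta^2=f$ and $|h|^2=(a'+b)/s+f^2\delta^2$, so all equalities in (\ref{eq:gh}) hold. By (\ref{eq:fb}), $a+b=2a(1-f^2)$. As $\delta\to0$, for either choice of $\eta$,
\[
1+|g|^2\to1+\frac{(a+b)^2}{1-f^2}=1+4a^2(1-f^2)=4a^2<\bar\kappa
\]
Any sufficiently small $\delta$ therefore has the required properties. \done

\head{Proof of Lemma 5:} Put $\tau_0=(1+\rho)/(a^2-1)$ and $\sigma_0=2+\rho+4a^2\tau_0$. For every real $\lambda$, (\ref{eq:rec}) implies
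\[
\tau^+\geq2\lambda(f\sigma+b\tau-f)-\lambda^2(\sigma+\rho)
\]
Take $\lambda=f$ and then $\lambda=2f$. Since $4f^2=a^{-2}$ and $4fb=2-a^{-2}$, these choices give
\[
\tau^+\geq f^2(\sigma-2-\rho),\qquad \tau^+-\tau_0\geq(2-a^{-2})(\tau-\tau_0)
\]
The first inequality shows that $\tau(t_0+1)>\tau_0$. The second then shows that $\tau(t)\to\infty$, and hence $\sigma(t)\to\infty$.

Let $\theta=\tau/\sigma\in[0,1]$. By (\ref{eq:rec}),
\[
\frac{\sigma^+}{\sigma}=f^2(1-\theta)+a^2\theta+o(1),\qquad \frac{\tau^+}{\sigma}=(f+b\theta)^2+o(1)
\]
The leading terms differ by $b^2\theta(1-\theta)$, and the first of them is at least $\max\{f^2,a^2\theta\}$. Therefore
\[
1-\theta^+\leq(b/a)^2(1-\theta)+o(1)
\]
As $b<a$, we conclude that $\theta(t)\to1$ and $\sigma^+/\sigma\to a^2$. \done

\head{Proof of Theorem 3:} Take $a=\sqrt\mu$ and the network (\ref{eq:net}), (\ref{eq:out}). Let $\rho=2/\delta^2$, and let $\sigma_0$ be given by Lemma 5. Choose $c>0$ with $\delta^2c^2>1152\sigma_0$. Put $\kappa_0=\max\{1+|g|^2,\,5/2\}<\bar\kappa$. Choose $N_0\geq8$ so that $\varepsilon<1$ and $(1+\varepsilon)\kappa_0<\bar\kappa$ for $N\geq N_0$. Since $M\geq N/8$,
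\begin{equation}
\delta^2M(\varepsilon/12)^2>\sigma_0
\label{a:c}
\end{equation}

{\it The plant and its Kalman filter.} The matrix $A$ is block triangular, with the core block $gh^T$ and a nilpotent remainder. Its eigenvalues are $f$ and $0$, so it is stable. Controllability follows from $Q=I$. Order the states as core, $x_0$, and cells $(\alpha_j,\beta_j,\gamma_j,\zeta_j)$, and put
\[
\Pi=\diag\left\{I_3+gg^T,\;1,\;\diag\{1,2,1,\tfrac52\}|_{j=1}^M\right\}
\]
If the state has covariance $\Pi$, then the $2M+1$ variables
\begin{equation}
\xi,\qquad \alpha_j,\qquad \tfrac12\beta_j-\gamma_j
\label{a:list}
\end{equation}
are mutually uncorrelated. By (\ref{eq:gh}), their variances are $1$, $1$ and $3/2$. It follows from (\ref{eq:net}) that $\Pi=A\Pi A^T+I$ and that $A$ has rank $2M+1$.

The space $\mathcal C=\{u\;|\;A\Pi u=0\}$ thus has dimension $2M+3$. It consists of the vectors $u$ for which $u^Tx$ is uncorrelated with all variables in (\ref{a:list}). The $M+1$ linearly independent output vectors in (\ref{eq:out}) belong to it, because
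\[
\E\{\xi x_3\}=h_3+fg_3=0,\qquad \E\{(\tfrac12\beta_j-\gamma_j)(\beta_j+\gamma_j+x_0)\}=0
\]
and the other covariances vanish by the block structure of $\Pi$. Complete them to a basis of $\mathcal C$. Assign the $M+2$ new vectors, as rows of $C$, to distinct members of the $2M+1$ subsystems $x_0,\alpha_j,\gamma_j$. Set any unassigned rows to zero.

Now $A\Pi C^T=0$. Hence $\Pi$ solves the Riccati equation with zero gain, and this solution is stabilizing. Therefore $P=\Pi$, $K\kal=0$, and the index is $\|\Pi\|=\kappa_0$.

For observability we use the PBH test. If $Ax=0$ and $Cx=0$, then $\Pi^{-1}x\in\mathcal C$ while $x$ is orthogonal to $\mathcal C$. Thus $x^T\Pi^{-1}x=0$ and $x=0$. An eigenvector for $f$ is supported on the core and proportional to $g$ there. It is seen by $y_{x_1}$, since $g_3\neq0$. This proves observability and Statement 1).

{\it The errors of the cells.} To treat Statements 2) and 3) together, let every $d_{\alpha_j}$ have variance $q$, where $q=1$ or $q=1+\varepsilon$. The matrices $A$ and $C$ are the same in both cases. A tilde denotes a CDOSSP error. Only the subsystems $x_1$ and $\zeta_j$ can have nonzero gains.

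Let $p_j(t)=\E\tilde\alpha_j^2(t)$, so that $p_j(t)=q$ for $t\geq1$. For each $j$ and $t\geq1$, the errors
\[
\tilde\beta_j(t)=\tilde\alpha_j(t-1)+d_{\beta_j}(t-1),\qquad \tilde\gamma_j(t)=d_{\gamma_j}(t-1),\qquad \tilde x_0(t)=d_{x_0}(t-1)
\]
are independent, with variances $1+p_j(t-1)$, $1$ and $1$. By (\ref{eq:gain}), for $t\geq1$,
\begin{equation}
\begin{gathered}
\tilde\zeta_j^+=\tfrac12\tilde\beta_j-\tilde\gamma_j-k_j(t)\left(\tilde\beta_j+\tilde\gamma_j+\tilde x_0+w_{\zeta_j}\right)+d_{\zeta_j}\\
k_j(t)=\frac{p_j(t-1)-1}{2[p_j(t-1)+4]}
\end{gathered}
\label{a:cell}
\end{equation}
Let $\sigma(t)=\E\tilde\xi^2(t)$. The noise $d_{x_0}(t-1)$ reaches $\tilde\xi(t+1)$ only through the term $\tilde x_0$ in (\ref{a:cell}). Hence
\begin{equation}
\sigma(t+1)\geq\frac{\delta^2}{M}\Big(\sum_{j=1}^Mk_j(t)\Big)^2,\qquad t\geq1
\label{a:kick}
\end{equation}

In Statement 2), either all $p_j(0)\geq1+\varepsilon$ or all $p_j(0)\leq1-\varepsilon$. The gains $k_j(1)$ then have a common sign and magnitude at least $\varepsilon/12$. By (\ref{a:c}) and (\ref{a:kick}), $\sigma(2)>\sigma_0$. In Statement 3), $q=1+\varepsilon$ gives $k_j(2)\geq\varepsilon/12$, so $\sigma(3)>\sigma_0$ for every $P(0)$.

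For $t\geq2$ the gains $k_j(t)$ are constant. The vector of all $\tilde\zeta_j(t+1)$ is then a time invariant linear function of the noises
\[
d_{\alpha_j}(t-2),\quad d_{\beta_j}(t-1),\quad d_{\gamma_j}(t-1),\quad d_{x_0}(t-1),\quad d_{\zeta_j}(t),\quad w_{\zeta_j}(t),\qquad j=1,\ldots,M
\]
None of these noises has entered a core error or any $\tilde\zeta_j$ up to time $t$.

{\it The errors of the core.} Let $\hat\xi$ be the projection of $\tilde\xi$ on the residual $r_{x_1}=\tilde x_3+w_{x_1}$, and put $\tau=\E\hat\xi^2=\E\{\hat\xi\tilde\xi\}\leq\sigma$. The correction made by subsystem $x_1$ is $g_1\hat\xi$. From (\ref{eq:gh}) and (\ref{eq:net}),
\begin{equation}
\tilde\xi^+=f\tilde\xi+b\hat\xi+m,\qquad r_{x_1}^+=\delta\tilde\xi+d_{x_3}+w_{x_1}^+
\label{a:core}
\end{equation}
where $m=\sum_{i=1}^3h_id_{x_i}+\delta M^{-1/2}\sum_j\tilde\zeta_j^+$. By the preceding paragraph, for $t\geq2$ the variable $m$ is independent of $(\tilde\xi,\hat\xi)$ and has a constant variance $\omega$. Moreover, $\E\{md_{x_3}\}=h_3=-f\delta$. Consequently,
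\[
\sigma^+=f^2\sigma+(2fb+b^2)\tau+\omega,\qquad
\E\{\tilde\xi^+r_{x_1}^+\}=\delta(f\sigma+b\tau-f),\qquad
\E(r_{x_1}^+)^2=\delta^2\sigma+2
\]
These identities give (\ref{eq:rec}) for $t\geq2$. Lemma 5, with $t_0=2$ or $t_0=3$, shows that $\sigma(t)^{1/t}\to a^2=\mu$.

The coefficient vector of $\xi$ has norm at most one, so $\sigma(t)\leq\tr\,P(t)$. The errors outside the core have bounded variances, so $\tr\,P(t+1)\leq|g|^2\sigma(t)+O(1)$. This proves (\ref{eq:div}) in both cases.

{\it The zero gain in the second network.} Let $Q'$ be the raised disturbance covariance, and let $\Pi'=\sum_{k\geq0}A^kQ'(A^T)^k$, which is $P_K$ for $K=0$. Then $\Pi\preceq\Pi'\preceq(1+\varepsilon)\Pi$. As $Q'\succeq I$, the index of this gain is at most $(1+\varepsilon)\kappa_0<\bar\kappa$.

Start the second plant with covariance $\Pi'$. Its trajectory has the law of a sum of two independent trajectories, whose initial state, disturbance and measurement noise have covariances $(\Pi,I,I)$ and $(\Pi'-\Pi,Q'-I,0)$ respectively. Each scalar linear function $Z$ of the trajectory splits accordingly as $Z_1+Z_2$, with $\E Z_2^2\leq\varepsilon\E Z_1^2\leq\varepsilon\E Z^2$.

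Let $Z=u^Tx(t)$, and let $Y$ be a linear function of $y(0),\ldots,y(t-1)$. Since $A^k\Pi C^T=0$ for $k\geq1$, we have $\E\{Z_1Y_1\}=0$. Therefore
\[
|\E\{ZY\}|=|\E\{Z_2Y_2\}|\leq\varepsilon\sqrt{\E Z^2\;\E Y^2}
\]
It follows that $\E(Z-Y)^2\geq(1-\varepsilon^2)u^T\Pi'u$ for every $u$ and $Y$. Hence $(1-\varepsilon^2)\Pi'\preceq P\kal(t)\preceq\Pi'$. Letting $t\to\infty$ gives the rest of Statement 3). \done

\head{Proof of Theorem 4:} Take $a=\sqrt\mu$, and take $g$ and $h$ from Lemma 4 with $\eta=0$. Let $x,x'\in\mathbb{R}^3$ obey
\[
x(t+1)=gh^Tx'(t)+d(t),\qquad x'(t+1)=gh^Tx(t)+d'(t)
\]
The first subsystem has the states $(x_1,x_2',x_3')$ and the output $x_3'+w'$. The second has the states $(x_1',x_2,x_3)$ and the output $x_3+w$. All noises have identity covariance. The sensors are local, and the poles are $0$ and $\pm f$.

In the stationary law, $x$ and $x'$ are independent with covariance $I_3+gg^T$. Since $h_3+fg_3=0$, both outputs are then uncorrelated with $h^Tx$ and $h^Tx'$. As in the preceding proof, $K\kal=0$ and $P$ is the stationary covariance. The index is $1+|g|^2<\bar\kappa$.

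Suppose that $\tilde x(t)$ and $\tilde x'(t)$ are independent with equal covariances. This is true at $t=0$ when $P(0)=\lambda P$. The residual $\tilde x_3+w$ is uncorrelated with $h^T\tilde x'$, so the second subsystem corrects only $x_1'$. If $\hat\xi$ is the projection of $\tilde\xi=h^T\tilde x$ on this residual, then
\[
\tilde x'(t+1)=g\tilde\xi(t)-\col\{g_1,0,0\}\hat\xi(t)+d'(t)
\]
The same formula holds with primed and unprimed variables exchanged. Independence and equality of the covariances therefore persist at time $t+1$.

By this symmetry, the calculation following (\ref{a:core}) applies to $\sigma=\E\tilde\xi^2$ and $\tau=\E\hat\xi^2$, with $m=h^Td'$. It gives (\ref{eq:rec}) for all $t\geq0$, with $\rho=2/\delta^2$ and $\omega=|h|^2$. Since $\sigma(0)=\lambda$, Lemma 5 applies whenever $\lambda>\sigma_0$. Finally, $\sigma(t)\leq\tr\,P(t)$ and $\tr\,P(t+1)\leq2|g|^2\sigma(t)+6$, which gives (\ref{eq:div}). \done

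\end{document}
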